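\documentclass{amsart}
\title{Slowly Lifting the Reward Cap Makes Universal AI Explore}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\maketitle

\section{Abstract}

De Blanc (2009) showed that an unbounded computable utility function has no finite expectation under a universal prior, and suggested bounding it. We ask what happens if the bound on rewards is lifted during the agent's life. Our agent has finitely many actions and maximizes an expected, geometrically discounted sum of rewards. The reward in cycle $t$ is clipped to $[0,N_t]$, where $N_t$ is computable and nondecreasing and $N_{t+1}/N_t\to1$. This defines a single bounded utility function.

Suppose that $N_t\to\infty$, and take any prior with full support on the total computable environments. We show that in every such environment with bounded nonnegative rewards, the agent is almost surely more than $\varepsilon$ from optimal in only $o(N_T)$ of the first $T$ cycles. Thus, when $N_t=O(t)$, the hypotheses behind de Blanc's divergence make a plain expected utility maximizer weakly asymptotically optimal. Linear growth is the exact threshold. Under Solomonoff's normalized prior, with any reference machine, a cap tending to infinity gives weak asymptotic optimality in all deterministic computable environments with bounded nonnegative rewards if and only if $N_t=O(t)$.

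\section{Agent Formalism}

We use the model of de Blanc (2009), and also allow the environment to be random. In cycle $t=1,2,\dots$ the agent takes an action $y_t$ from a finite set $Y$, which has at least two elements $a$ and $b$. It then receives a perception $x_t=(o_t,r_t)$ from $X=\mathbb{N}\times\mathbb{Q}$. We call $r_t$ the reward. When we describe an environment by its rewards alone, the observation $o_t$ is always $0$.

The history before cycle $t$ is $h_t=y_1x_1\dots y_{t-1}x_{t-1}$. A \emph{policy} is any function from histories to actions. An \emph{environment} $\nu$ gives a probability distribution $\nu(\cdot\mid h,y)$ on $X$ for every history $h$ and action $y$. We write $\nu(h_t)=\prod_{s<t}\nu(x_s\mid h_s,y_s)$. An environment is \emph{$B$-bounded} if all of these distributions are supported on rewards in $[0,B]$, and \emph{bounded} if it is $B$-bounded for some $B$.

Let $\Omega_S$ be the set of environments for which $\nu(x\mid h,y)$ is a computable real function. Let $\Omega_C\subset\Omega_S$ be de Blanc's class, in which $x_t=q(y_1,\dots,y_t)$ for a total computable function $q$. Both sets are countable. Let $\phi_1,\phi_2,\dots$ be a standard enumeration of the partial computable functions from nonempty action strings to $X$.

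Fix a rational discount factor $\gamma\in(0,1)$. In Section~\ref{sec:utility} we will assign a score $u_t$ to the perception in cycle $t$. The value of following policy $p$ from $h_t$ in environment $\nu$ is
\[
V^p_\nu(h_t)=(1-\gamma)\,E^p_\nu\Bigl(\sum_{j\ge0}\gamma^j u_{t+j}\Bigm| h_t\Bigr),
\qquad V^*_\nu(h_t)=\sup_p V^p_\nu(h_t).
\]
When $p$ is run in the true environment $\mu$, its \emph{gap} in cycle $t$ is
\[
\Delta_t=V^*_\mu(h_t)-V^p_\mu(h_t).
\]
Following Lattimore and Hutter (2011), we call $p$ \emph{weakly asymptotically optimal} in $\mu$ if $\frac1T\sum_{t\le T}\Delta_t\to0$ almost surely.

\section{Assumptions about the Prior}

The agent's beliefs are summarized by an environment $\xi$. We will consider two ways of obtaining it.

For the first, let $\Omega$ be either $\Omega_C$ or $\Omega_S$. A \emph{full prior} is a probability distribution $P$ on $\Omega$ with $P(\nu)>0$ for every $\nu\in\Omega$. It determines $\xi$ by $\xi(h)=\sum_\nu P(\nu)\nu(h)$. With the posterior $P(\nu\mid h)=P(\nu)\nu(h)/\xi(h)$, we have $V^p_\xi(h)=\sum_\nu P(\nu\mid h)V^p_\nu(h)$. We do not assume that $P$ is computable or that it favors simple environments.

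A full prior on $\Omega_C$ is \emph{admissible} if it satisfies de Blanc's further assumption: there is a computable rational-valued $\rho$ with $0<\rho(i)\le P(\phi_i)$ whenever $\phi_i$ is total.

The second way is Solomonoff's. A \emph{semimeasure} is a function $\sigma$ from histories to $[0,1]$ such that $\sum_x\sigma(hyx)\le\sigma(h)$ for all $h$ and $y$. There is a lower semicomputable semimeasure $S$ which is at least a positive constant times each lower semicomputable semimeasure (Hutter, 2005). Fix any such $S$; every choice of reference machine gives one. By \emph{Solomonoff's prior} we mean its normalization,
\[
\xi(x\mid h,y)=\frac{S(hyx)}{\sum_{x'}S(hyx')}.
\]
Note that $\xi(x\mid h,y)\ge S(hyx)/S(h)\ge S(hyx)$, and hence $\xi(h)\ge S(h)$.

Let $K$ denote prefix complexity. If $\sigma_1,\sigma_2,\dots$ are uniformly lower semicomputable semimeasures, then $\sum_n2^{-K(n)}\sigma_n$ is a lower semicomputable semimeasure. So for some $c>0$,
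\begin{equation}\label{dom}
S\ge c\,2^{-K(n)}\sigma_n\quad\text{for all }n.
\end{equation}
Recall that $2^{-K(n)}$ is at least a constant times $1/(n\log^2(n+1))$, and so at least a constant times $n^{-2}$.

In both constructions, $\xi(h)>0$ for every history $h$.

\section{Assumptions about the Utility Function}\label{sec:utility}

Suppose the score were simply $\max(0,r_t)$. De Blanc's theorem, applied to the next score alone, would then give every policy infinite value under every admissible prior. A cap is needed, but it need not be the same in every cycle.

\begin{definition}
A \emph{schedule} is a computable nondecreasing sequence of positive integers $N_1,N_2,\dots$ with $N_{t+1}/N_t\to1$. Its scores and utility function are
\[
u_t=\min\bigl(N_t,\max(0,r_t)\bigr),\qquad U(x)=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}u_t.
\]
\end{definition}

Constants, $\lceil\log(t+1)\rceil$, $t$ and $t^2$ are all schedules. Put $\beta=\sqrt\gamma$. We have $N_{t+1}\le N_t/\beta$ for all but finitely many $t$, so $\gamma^jN_{t+j}$ is at most a constant times $\beta^jN_t$. Summing over $j$, we find a constant $C\ge1$ such that
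\begin{equation}\label{tail}
(1-\gamma)\sum_{j\ge\ell}\gamma^jN_{t+j}\le C\beta^\ell N_t\qquad(t\ge1,\ \ell\ge0).
\end{equation}
In particular $U$ is bounded and computable, so all expected utilities converge.

From now on, \emph{the agent} follows any policy $p^*$ that maximizes the $\xi$-expectation of $U$. Such a policy exists: since $Y$ is finite, we can pick a best action at each history, and by \eqref{tail} the resulting policy is optimal. Since $\xi(h)>0$, we have $V^{p^*}_\xi(h)=V^*_\xi(h)$ at every history whose actions agree with $p^*$.

Once $N_t\ge B$, the cap has no effect on anything that happens in a $B$-bounded environment. The gap $\Delta_t$ is then the usual gap in discounted reward. The cap only changes the value of perceptions that never arrive.

One such perception will be enough for us. Let $\star_t=(0,2^t)$, and call it the \emph{jackpot} of cycle $t$. Since $\log N_t=o(t)$, the jackpot scores $N_t$ for all large $t$.

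For $H\ge1$, let $D^p_H(\nu,\mu\mid h)$ be the total variation distance between the laws of the next $H$ perceptions under $\nu$ and under $\mu$, when $p$ is followed from $h$. The following lemma turns disagreements into jackpots.

\begin{lemma}\label{mirror}
Let $\Omega$ be $\Omega_C$ or $\Omega_S$, and let $\mu,\nu\in\Omega$. There is $\nu'\in\Omega$ such that:
\begin{itemize}
\item $\nu'(h)\ge\sqrt{\mu(h)\nu(h)}$ for every history $h$;
\item if $p$ is followed from $h$ in $\nu'$, the probability of a jackpot within $H$ cycles is at least $\frac12D^p_H(\nu,\mu\mid h)^2$, for all $p$, $h$ and $H$.
\end{itemize}
\end{lemma}

For deterministic environments, $\nu'$ is the hypothesis that the world behaves like $\mu$, except that it pays for any experiment which tells $\mu$ and $\nu$ apart.

\begin{proof}
Given $h_t$ and $y$, let $\nu'$ assign mass $\sqrt{\mu(x\mid h_t,y)\nu(x\mid h_t,y)}$ to each $x$. By Cauchy--Schwarz these masses sum to at most $1$. Add the remainder to $\star_t$. The sum is computable, because its tail is at most the square root of the tail of $\mu(\cdot\mid h_t,y)$. So $\nu'\in\Omega_S$. If $\mu,\nu\in\Omega_C$, then $\nu'$ outputs their common perception when they agree and $\star_t$ otherwise, so $\nu'\in\Omega_C$.

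The first property is immediate. For the second, let $\mu_z$ and $\nu_z$ be the probabilities of a block $z$ of $H$ perceptions, and put $F=\sum_z\sqrt{\mu_z\nu_z}$. A block with no jackpot has $\nu'$-probability $\sqrt{\mu_z\nu_z}$. So a jackpot occurs with probability at least $1-F$. By Cauchy--Schwarz,
\[
\Bigl(\tfrac12\sum_z|\mu_z-\nu_z|\Bigr)^2\le\tfrac14(2-2F)(2+2F)\le2(1-F).\qedhere
\]
\end{proof}

\section{Results}

Fix a full prior $P$ on $\Omega$ and a $B$-bounded true environment $\mu\in\Omega$. Let $h_t$ be the random history produced by $p^*$ in $\mu$. We will use the likelihood ratios
\[
Z^\nu_t=\frac{\nu(h_t)}{\mu(h_t)},\qquad
Z_t=\frac{\xi(h_t)}{\mu(h_t)}=\sum_\nu P(\nu)Z^\nu_t\ge P(\mu).
\]
These are nonnegative supermartingales which start at $1$, so each is almost surely bounded.

Let $\pi_{t,j}$ be the $\xi$-probability that $r_{t+j}>B$ when $p^*$ is followed from $h_t$, and let
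\[
J_t=(1-\gamma)\sum_{j\ge0}\gamma^jN_{t+j}\,\pi_{t,j}.
\]
This bounds what the agent expects to earn from rewards that cannot occur. Let $A^p_\nu$ be defined like $V^p_\nu$, but with rewards clipped to $[0,B]$. Then
\begin{equation}\label{split}
V^*_\xi(h_t)\le A^{p^*}_\xi(h_t)+J_t\le B+J_t.
\end{equation}

We first show that the agent cannot be disappointed too often. Estimate \eqref{pis} below is the one used by Ebtekar and Cohen (2026) for impossible negative rewards.

\begin{lemma}\label{hope}
Almost surely, $\sum_tJ_t/N_t<\infty$.
\end{lemma}

\begin{proof}
The quantity $E(Z_{t+j+1}\mid h_t)/Z_t$ is the $\xi$-probability that the next $j+1$ perceptions are possible under $\mu$. This is at most $1-\pi_{t,j}$. By Jensen's inequality,
\[
E(\ln Z_{t+j+1}\mid h_t)\le\ln Z_t-\pi_{t,j}.
\]
Also $\ln P(\mu)\le E\ln Z_t\le0$ for all $t$. Taking expectations and telescoping gives
\begin{equation}\label{pis}
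\sum_tE\,\pi_{t,j}\le(j+1)\ln\frac1{P(\mu)}.
\end{equation}
By \eqref{tail}, $J_t/N_t\le C\sum_j\beta^j\pi_{t,j}$. So $\sum_tJ_t/N_t$ has finite expectation.
\end{proof}

A Bayesian agent ordinarily learns only the consequences of the actions it takes. Ours also learns the consequences of the others. Otherwise some policy would offer it a substantial chance of a jackpot, and Lemma~\ref{hope} rules this out.

\begin{lemma}\label{merge}
If $N_t\to\infty$, then almost surely $\sup_pD^p_H(\xi,\mu\mid h_t)\to0$ for every $H$.
\end{lemma}

\begin{proof}
By \eqref{split} and Lemma~\ref{hope}, $V^*_\xi(h_t)/N_t\to0$ almost surely.

Fix $H$ and write $D^\nu_t=\sup_pD^p_H(\nu,\mu\mid h_t)$. Given $\nu\in\Omega$, take $\nu'$ from Lemma~\ref{mirror}. Its posterior probability is at least $P(\nu')\sqrt{Z^\nu_t}/Z_t$. For large $t$, a jackpot within $H$ cycles contributes at least $(1-\gamma)\gamma^HN_t$ to the discounted score. All scores are nonnegative, so
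\[
\frac{V^*_\xi(h_t)}{N_t}\ge\frac{P(\nu')\sqrt{Z^\nu_t}}{Z_t}\cdot(1-\gamma)\gamma^H\cdot\frac{(D^\nu_t)^2}{2}.
\]
The left side tends to $0$, while $Z_t$ and $Z^\nu_t$ are bounded. Hence, almost surely, $Z^\nu_tD^\nu_t\to0$ for every $\nu\in\Omega$.

Now list $\Omega$ as $\nu_1,\nu_2,\dots$ and put $R^n_t=\sum_{i>n}P(\nu_i)Z^{\nu_i}_t$. By convexity of total variation distance,
\[
D^\xi_t\le\sum_iP(\nu_i\mid h_t)D^{\nu_i}_t
\le\frac1{P(\mu)}\Bigl(\sum_{i\le n}P(\nu_i)Z^{\nu_i}_tD^{\nu_i}_t+R^n_t\Bigr).
\]
So $\limsup_tD^\xi_t\le\sup_tR^n_t/P(\mu)$ for every $n$. By the maximal inequality for nonnegative supermartingales, $\sup_tR^n_t$ exceeds $\delta$ with probability at most $\delta^{-1}\sum_{i>n}P(\nu_i)$. Since $\sup_tR^n_t$ is nonincreasing in $n$, it tends to $0$ almost surely.
\end{proof}

\begin{theorem}\label{main}
Let $\Omega$ be $\Omega_C$ or $\Omega_S$, let $P$ be a full prior on $\Omega$, and let $(N_t)$ be a schedule with $N_t\to\infty$. In every bounded environment $\mu\in\Omega$, almost surely, the agent satisfies
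\[
\#\{t\le T:\Delta_t>\varepsilon\}=o(N_T)\quad\text{for every }\varepsilon>0.
\]
If also $N_t=O(t)$, then the agent is weakly asymptotically optimal in $\mu$.
\end{theorem}

\begin{proof}
Let $e_t=\sup_p|A^p_\xi(h_t)-A^p_\mu(h_t)|$. For each $H$,
\[
e_t\le B\sup_pD^p_H(\xi,\mu\mid h_t)+B\gamma^H,
\]
so $e_t\to0$ almost surely by Lemma~\ref{merge}.

Once $N_t\ge B$, we have $A^p_\mu(h_t)=V^p_\mu(h_t)$ and $A^p_\xi(h_t)\le V^p_\xi(h_t)$ for all $p$. Together with \eqref{split}, this gives
\[
V^*_\mu(h_t)\le V^*_\xi(h_t)+e_t\le A^{p^*}_\xi(h_t)+J_t+e_t\le V^{p^*}_\mu(h_t)+J_t+2e_t.
\]
Thus, for large $t$, $\Delta_t>\varepsilon$ implies $J_t>\varepsilon/2$. By Lemma~\ref{hope} and Kronecker's lemma, $\sum_{t\le T}J_t=o(N_T)$. This proves the first claim. The second follows because $0\le\Delta_t\le B$.
\end{proof}

The schedule may grow as slowly as any computable function that tends to infinity. Still, $o(N_T)$ cannot be replaced by $O(1)$, since no deterministic policy has $\Delta_t\to0$ in every bounded environment in $\Omega_C$ (Lattimore and Hutter, 2011, Theorem 8). We now show that both conditions on the growth of $N_t$ are needed.

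Let $\mu_0$ be the environment in which $a$ always pays $1$ and every other action pays $0$. Call an action other than $a$ a \emph{gamble}. In $\mu_0$, a gamble in cycle $t$ makes $\Delta_t\ge1-\gamma$.

\begin{theorem}\label{iff}
For a schedule $(N_t)$, the following are equivalent.
\begin{enumerate}
\item Under every admissible prior, the agent is weakly asymptotically optimal in every bounded environment in $\Omega_C$.
\item $N_t\to\infty$ and $N_t=O(t)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{main}, the second statement implies the first. The second can fail in two ways.

Suppose first that $N_t\le N$ for all $t$. Here we use the dogmatic prior of Leike and Hutter (2015). Let $\mu$ pay $1/2$ for $a$ and $1$ for a gamble. Let $q$ pay $1/2$ before the first gamble, and $0$ from that cycle on. Take a rational $\eta$ with $0<\eta<1/(2N+1)$. Give probability $1-\eta$ to $q$, and distribute the rest according to any admissible prior. The result is admissible. While the agent has not gambled in $\mu$, the posterior of $q$ is at least $1-\eta$. Playing $a$ forever is then worth at least $(1-\eta)/2$, and gambling now is worth at most $\eta N$, which is less. So the agent never gambles, and $\Delta_t=1/2$ for all $t$.

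Now suppose that $\limsup N_t/t=\infty$. Since $\log N_t=o(t)$, we can compute a sequence $t_1,t_2,\dots$ with
\[
t_{k+1}\ge2t_k,\qquad N_{t_k}\ge4^kt_k,\qquad k^2\log_2N_{2t_k}\le t_k.
\]
Let $I_k=[t_k,2t_k)$. For $t\in I_k$, let $q_t$ agree with $\mu_0$, except that a gamble in cycle $t$ pays $N_t$. We build a prior by adding three kinds of components:
\begin{itemize}
\item each $q_t$ with $t\in I_k$ has weight $2^{-k-1}/t_k$;
\item each total $\phi_i$ has weight $\rho(i)=2^{-i-2}/N_{2t_i}$;
\item $\mu_0$ has the remaining weight, which is at least $1/4$.
\end{itemize}
This prior is admissible. Let $y_1,y_2,\dots$ be the agent's actions in $\mu_0$. For total $\phi_i$, let $s_i\le\infty$ be the first cycle in which $\phi_i$ and $\mu_0$ respond differently to these actions. Put $\ell_k=\lceil\log_{1/\beta}N_{2t_k}\rceil$. Call $t\in I_k$ \emph{quiet} if no total $\phi_i$ with $i\le k$ has $t\le s_i<t+\ell_k$. At most $k\ell_k=o(t_k)$ cycles in $I_k$ fail to be quiet.

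We claim that for large $k$, the agent gambles in every quiet cycle $t\in I_k$. Suppose instead that $y_t=a$. Starting from $h_t$, let $p$ play $b,y_{t+1},y_{t+2},\dots$ regardless of its perceptions. We compare $p$ with $p^*$ on each component that is consistent with $h_t$.

On $\mu_0$, and on each $q_s$ with $s\ne t$, the policy $p$ loses at most $1$. Indeed, the ordinary rewards are worth at most $1$, and for $s>t$ both policies collect the special payment exactly when $y_s\ne a$. On $q_t$, which is consistent with $h_t$, the policy $p$ gains at least $(1-\gamma)N_t-1$.

On a consistent $\phi_i$ we have $s_i\ge t$. By \eqref{tail}, $p$ loses at most $1+C\beta^{s_i-t}N_t$. Moreover $\rho(i)\beta^{s_i-t}N_t\le2^{-i-2}$. For $i\le k$ this holds because $t$ is quiet, and for $i>k$ because $N_t\le N_{2t_i}$.

Adding up with the prior weights, we get
\[
\xi(h_t)\bigl(V^p_\xi(h_t)-V^{p^*}_\xi(h_t)\bigr)\ge(1-\gamma)N_t\frac{2^{-k-1}}{t_k}-1-C\ge(1-\gamma)2^{k-1}-1-C.
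\]
For large $k$ this contradicts the optimality of $p^*$, which proves the claim. So the average gap over the first $2t_k$ cycles is at least $(1-\gamma)/2-o(1)$.
\end{proof}

\section{Results for Solomonoff's Prior}

The last proof used a prior designed to mislead the agent. We will now see that the same linear threshold holds for Solomonoff's prior, whatever the reference machine.

Throughout this section, $\xi$ is Solomonoff's prior and the true environment $\mu=\phi_e\in\Omega_C$ is $B$-bounded. Call a history $h$ \emph{consistent} if $\mu(h)=1$, and write $\mu(h,y)$ for the next perception. There is $w>0$ such that $S(h)\ge w$ for all consistent $h$. For such $h$, let
\[
d(h,y)=\sum_{x\ne\mu(h,y)}S(hyx),\qquad\lambda(h,y)=\sum_{x\ne\mu(h,y)}\xi(x\mid h,y).
\]
The normalizing denominator lies in $[w,1]$, so $w\lambda\le d\le\lambda$. Along the agent's run in $\mu$, write $\lambda_t=\lambda(h_t,y_t)$.

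\begin{lemma}\label{sol}
Along the agent's run, $\sum_t\lambda_t\le\ln(1/w)$ and
\begin{equation}\label{upper}
V^*_\xi(h_t)\le V^{p^*}_\mu(h_t)+CN_t\sum_{s\ge t}\beta^{s-t}\lambda_s.
\end{equation}
Moreover, there is $c_0\in(0,1]$, independent of $e$ and $B$, such that for every consistent $h_t$ with $2^t>B$ and every action $y$,
\begin{equation}\label{redirect}
\xi(\star_t\mid h_t,y)\ge c_0\,2^{-K(e)}\lambda(h_t,y).
\end{equation}
\end{lemma}

By \eqref{redirect}, jackpots make up a fixed fraction of the agent's doubts about $\mu$.

\begin{proof}
We have $\prod_{s<t}(1-\lambda_s)=\xi(h_t)\ge w$, which gives the first claim.

If $p^*$ is followed from $h_t$ in $\xi$, the first departure from $\mu$ occurs in cycle $s$ with probability at most $\lambda_s$. Earlier scores are the same as in $\mu$. By \eqref{tail}, the remaining scores contribute at most $C\beta^{s-t}N_t$, while in $\mu$ they contribute at least $0$. This gives \eqref{upper}.

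Finally, define $\sigma_e(h)=S(h)$ for consistent $h$. Put $\sigma_e(h_ty\star_t)=d(h_t,y)$ when $h_t$ is consistent and $\mu(h_t,y)\ne\star_t$. Let $\sigma_e$ vanish elsewhere. If $\phi_e$ is partial, apply each clause only after the computations it needs have halted. The $\sigma_e$ are uniformly lower semicomputable semimeasures. By \eqref{dom}, $S(h_ty\star_t)\ge c_02^{-K(e)}d(h_t,y)$ when $2^t>B$. Normalizing gives \eqref{redirect}.
\end{proof}

The next theorem also allows large negative scores. For this theorem only, let $u_t=\min(N_t,\max(-M_t,r_t))$, where $0\le M_t=O(N_t)$. The utility function is still bounded, and the proof of Lemma~\ref{sol} is unchanged.

\begin{theorem}\label{solup}
Let the agent use Solomonoff's prior and a schedule $(N_t)$, and let $\mu=\phi_e\in\Omega_C$ be $B$-bounded.
\begin{enumerate}
\item If $N_t\to\infty$ and $M_t=o(N_t)$, then $\sum_{t\le T}\Delta_t=o(N_T)$.
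\item If $N_t=N$ and $M_t=M$ are constant, and $c_0(1-\gamma)N\ge2^{K(e)}(B+M)$, then $\sum_t\Delta_t<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\kappa=c_02^{-K(e)}$ and $\bar M_s=(1-\gamma)\sum_{j\ge0}\gamma^jM_{s+j}$. In the first case $\bar M_s=o(N_s)$ by \eqref{tail}, and in the second $\bar M_s=M$. In either case there is $t_0$ such that, for all $s\ge t_0$,
\[
2^s>\max(B,N_s)\qquad\text{and}\qquad\kappa(1-\gamma)N_s-\bar M_s\ge B.
\]

Let $t\ge t_0$, and follow any policy $p$ from $h_t$ in $\xi$. Until the first departure from $\mu$, the scores are those which $p$ earns in $\mu$. Given that the first departure occurs in cycle $s$, it is a jackpot with probability at least $\kappa$, by \eqref{redirect}. The conditional expectation of $(1-\gamma)\sum_j\gamma^ju_{s+j}$ is therefore at least $\kappa(1-\gamma)N_s-\bar M_s\ge B$. In $\mu$ the same sum is at most $B$.

Hence $V^p_\xi(h_t)\ge V^p_\mu(h_t)$ for every $p$, and so $V^*_\xi(h_t)\ge V^*_\mu(h_t)$. By \eqref{upper},
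\[
\sum_{t\ge t_0}\frac{\Delta_t}{N_t}\le C\sum_{t\ge t_0}\sum_{s\ge t}\beta^{s-t}\lambda_s\le\frac{C\ln(1/w)}{1-\beta}.
\]
This gives the second claim directly, and the first by Kronecker's lemma.
\end{proof}

We return to $M_t=0$, and ask how often the agent gambles in $\mu_0$, where gambling never pays.

\begin{theorem}\label{soldown}
Let the agent use Solomonoff's prior and a schedule with $N_t\to\infty$, and let the true environment be $\mu_0$.
\begin{enumerate}
\item If $N_t=O(t)$, there is $c>0$ such that for all large $T$, the agent gambles at least $cN_T/\log^2N_T$ times in the first $2T$ cycles.
\item If $\limsup N_t/t=\infty$, the cycles in which the agent gambles have positive upper density.
\end{enumerate}
\end{theorem}

\begin{proof}
The agent could always gamble at once. So for large $t$, \eqref{upper} gives
\begin{equation}\label{squeeze}
(1-\gamma)\,\xi(\star_t\mid h_t,b)\le\frac{V^*_\xi(h_t)}{N_t}\le\frac1{N_t}+C\sum_{s\ge t}\beta^{s-t}\lambda_s.
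\end{equation}

Suppose that $N_t=O(t)$. The last term of \eqref{squeeze} is summable in $t$, so its minimum over $t\in[T,2T]$ is $o(1/T)$. Thus for large $T$, the right side is at most $2/N_T$ at some $t\in[T,2T]$. Let $n-1$ be the number of gambles before this $t$. Consider the environment which agrees with $\mu_0$, except that the $n$th gamble yields a jackpot. It is computable uniformly in $n$. By \eqref{dom}, $\xi(\star_t\mid h_t,b)$ is at least a constant times $1/(n\log^2(n+1))$. So $n\log^2(n+1)$ is at least a constant times $N_T$, and the first claim follows.

Now suppose that $\limsup N_t/t=\infty$, and assume for a contradiction that there are only $o(t)$ gambles before cycle $t$. We will recycle the weight of refuted hypotheses into jackpots for later gambles. When gambles are rare, each one receives a large share, and this will force the agent's doubts to grow.

Fix $\ell\ge1$ and let $m_s=\lceil2^{-\ell}s\rceil$. For any consistent history $h_t$ and $s<t$, let $d_s=d(h_s,y_s)$, and let $n(s,t)$ count the gambles strictly between cycles $s$ and $t$. Define
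\begin{align*}
\tau_\ell(h_t)&=S(h_t)+\sum_{s<t}d_s\max\Bigl(0,\,1-\frac{n(s,t)}{m_s}\Bigr),\\
\tau_\ell(h_ty\star_t)&=\sum_{s<t:\ n(s,t)<m_s}\frac{d_s}{m_s}\qquad(y\ne a),
\end{align*}
and let $\tau_\ell$ vanish elsewhere.

This is a semimeasure. On passing from $h_t$ to a consistent $h_{t+1}$, the new term $d_t$ is paid for by $S(h_{t+1})+d_t\le S(h_t)$. The older terms are unchanged if $y_t=a$. Otherwise they decrease by exactly the mass given to the jackpot. The $\tau_\ell$ are uniformly lower semicomputable, since each value is a computable nonnegative combination of values of $S$. So $S\ge c_1\ell^{-2}\tau_\ell$ for a constant $c_1>0$, by \eqref{dom}.

Along the agent's run, for large $t$, every $s\in[t/4,t)$ satisfies $n(s,t)<m_s\le2^{1-\ell}t$. Since $d_s\ge w\lambda_s$, we get
\[
\xi(\star_t\mid h_t,b)\ge\frac{c_1w\,2^{\ell-1}}{\ell^2}\cdot\frac1t\sum_{t/4\le s<t}\lambda_s.
\]
The first factor can be made as large as we like by choosing $\ell$. Put $C'=C/(1-\beta)\ge1$. By \eqref{squeeze}, for all large $t$,
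\[
\frac{16C'}t\sum_{t/4\le s<t}\lambda_s\le\frac1{N_t}+C\sum_{s\ge t}\beta^{s-t}\lambda_s.
\]

We sum this over $2^k\le t<3\cdot2^{k-1}$. Write
\[
\Lambda_k=\sum_{2^k\le s<2^{k+1}}\lambda_s,\qquad g_k=\frac{2^k}{N_{2^k}}+2^{-k}.
\]
The left side sums to at least $4C'\Lambda_{k-1}$. On the right, the terms $1/N_t$ contribute at most $2^k/N_{2^k}$, and the terms with $s<2^{k+1}$ contribute at most $C'\Lambda_k$. The remaining terms contribute at most $C'\beta^{2^{k-1}}\ln(1/w)$, which is eventually less than $2^{-k}$. Hence there is $k_0$ such that
\[
\Lambda_{k+1}\ge4\Lambda_k-g_{k+1}\qquad(k\ge k_0).
\]
Since $N_t$ is nondecreasing, $g_{k+1}\le2g_k$. If $\Lambda_k\ge g_k$ for some $k\ge k_0$, it follows that $\Lambda_{k+1}\ge2\Lambda_k\ge g_{k+1}$. The sequence $\Lambda_k$ then doubles forever, contrary to $\sum_t\lambda_t<\infty$.

It remains to find one such $k$. As in de Blanc's argument, we use a large number with a short description. Since $N_t$ is nondecreasing and $\limsup N_t/t=\infty$, we have $\liminf g_k=0$. Let $k_n$ be the least $k$ with $g_k\le2^{-n}$. Then $k_n\ge n$, and $k_n$ is computable from $n$. Consider the environment which agrees with $\mu_0$, except that it yields a jackpot in cycle $2^{k_n}$ whatever the action. By \eqref{dom}, $\Lambda_{k_n}$ is at least a constant times $n^{-2}$. For large $n$ this exceeds $g_{k_n}$, and we have our contradiction.
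\end{proof}

\begin{corollary}
Let the agent use Solomonoff's prior and a schedule with $N_t\to\infty$. It is weakly asymptotically optimal in every bounded environment in $\Omega_C$ if and only if $N_t=O(t)$.
\end{corollary}

\begin{proof}
If $N_t=O(t)$, apply Theorem~\ref{solup} with $M_t=0$. Otherwise, by Theorem~\ref{soldown}, the gap in $\mu_0$ is at least $1-\gamma$ on a set of positive upper density.
\end{proof}

\section{Discussion}

Improbable hypotheses with enormous payoffs are usually regarded as a defect of expected utility, as in de Blanc (2009) and in Pascal's mugging (Bostrom, 2009). In our setting their effect depends on how quickly the agent comes to value those payoffs. With a fixed cap, a bad prior can stop the agent from learning. With an unbounded cap of at most linear growth, no full prior can. With faster growth, an agent using Solomonoff's prior keeps gambling, with positive upper density, in a world where gambling has never paid.

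The failure with a fixed cap is due to Orseau (2010) and to Leike and Hutter (2015). The published remedies that we know for general computable environments change the decision rule. They add exploration phases (Lattimore and Hutter, 2011), choose the most favorable model from a growing set (Sunehag and Hutter, 2015), or sample from the posterior (Leike et al., 2016). The randomized agent of Cohen, Catt and Hutter (2019) even achieves $\Delta_t\to0$ almost surely. Theorem~\ref{main} shows that weak asymptotic optimality requires no change to the decision rule and no special full prior. One bounded computable utility function, say with $N_t=t$, works for all of them.

The idea of driving exploration with a fictitious reward is familiar in finite Markov decision processes (Brafman and Tennenholtz, 2002; Szita and L\H{o}rincz, 2008). There the designer decides where to put the reward. Here Lemma~\ref{mirror} shows that any full prior has already put it wherever there is something to learn. The closest work on universal agents is that of Ebtekar and Cohen (2026). They extend the agent's subjective reward range downward by a fixed amount, which makes it avoid novelty, and they leave exploration to a mentor.

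Our results have limits. We assumed geometric discounting and bounded true rewards. Theorem~\ref{main} does not cover priors on uncomputable or partial environments. For Solomonoff's prior we treated only the normalized version, in deterministic true environments. We have also not determined what happens when $M_t$ and $N_t$ grow at the same rate.

Finally, an asymptotically optimal agent is not thereby a safe one, since thorough exploration can destroy the explorer (Cohen, Catt and Hutter, 2021). Every utility function that we gave the agent is bounded. So although a bound on utility guarantees that expectations converge, it does not guarantee that the agent will stop chasing jackpots.

\end{document}
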